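# The Consistency Threshold of the QSD Subproblem in Static Output Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the quadratic semidefinite subproblem of the filter method of Zhu and Zhu is consistent on the static output feedback problem used to test it. The plant has $n$ states, $m$ independent inputs and $p$ independent outputs. It is stabilizable and detectable, with positive definite noise covariance. For each gain without closed-loop poles on the imaginary axis, we give a rank condition that is necessary and sufficient for consistency at almost every Lyapunov matrix. For almost every plant, it says that $m+p$ exceeds the number of unstable closed-loop poles. For Gaussian plants with $\min\{m,p\}=o(n)$, started at the zero gain and the identity matrix, consistency has a sharp threshold at $m+p=n/2$, although stabilizing gains exist as soon as $mp>n$.

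**Keywords** Nonlinear semidefinite programming, filter method, consistency, static output feedback, Kimura's condition

**MR(2010) Subject Classification** 90C22, 90C55, 93B55

## 1 Introduction

### 1.1 Motivation

We study the nonlinear semidefinite program

$$
\begin{aligned}
\min\quad&\operatorname{Tr}(X)\\
\text{s.t.}\quad&A_FQ+QA_F^T+B_1B_1^T\preceq0,\quad Q\succ0,\quad
\begin{bmatrix}X&C_FQ\\QC_F^T&Q\end{bmatrix}\succeq0,
\end{aligned}\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, $A_F=A+BFC$ and $C_F=C_1+D_{12}FC$. The variable is $x=(F,Q,X)$. This is the test problem (5.2) of Zhu and Zhu [14].

Write the objective as $f(x)$ and the closed constraints as $\mathbf A(x)\preceq0$. At an iterate $x_k$, the method of [14] solves the quadratic semidefinite subproblem (QSD)

$$
\min\ Df(x_k)^Td+\tfrac12d^TM_kd\quad\text{s.t.}\quad\mathbf A(x_k)+D\mathbf A(x_k)d\preceq0.\tag{1.2}
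$$

If (1.2) has no feasible point, a recovery algorithm is called. The method controls the step size and has no trust region, so consistency of (1.2) depends only on the problem and the iterate. Which plants make it consistent far from the feasible set?

The results known to us are local or avoid the question. The filter analyses in [7] and [14, Lemma 4.7] treat neighborhoods of regular feasible points. Solvability of the subproblems is assumed in [3], and the linearized constraints are relaxed in [8]. For $C=I$, consistency follows from the classical change of variables for state feedback [2]. Related sufficient matrix inequalities for output feedback appear in [4]. We know of no earlier threshold for (1.2) when $p<n$.

Two results on pole placement serve for comparison. Kimura [9] and Davison and Wang [5] showed that the poles of a controllable and observable plant with full-rank $B,C$ can be assigned almost arbitrarily if $m+p>n$. Wang [13] showed that $mp>n$ suffices for arbitrary assignment on generic plants. Thus (1.1) is feasible for almost every plant with $mp>n$.

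We show that the linearization is governed by the sum $m+p$, with the number of unstable poles in place of $n$.

- Theorem 3.5 gives the exact condition for consistency at almost every $Q$. It covers every stabilizable and detectable plant with full-rank $B,C$ and $B_1B_1^T\succ0$, and every gain without poles on the imaginary axis.
- Theorems 4.4 and 4.5 concern Gaussian data and the zero gain. They show that inconsistency is typical when the count fails by a suitable margin. When $\min\{m,p\}=o(n)$, the resulting threshold for Gaussian plants at $Q=I$ is sharp.

These results concern the subproblem. We do not claim convergence of the outer iteration.

### 1.2 Notations

We write $\operatorname{He}(M)=M+M^*$ and $\langle M,N\rangle=\operatorname{tr}(MN^T)$. The norm $\|\cdot\|$ is the spectral norm, and "almost every" refers to Lebesgue measure. A matrix is *antistable* if all its eigenvalues have positive real part. We take $1\le m,p\le n$. Real subspaces are complexified when eigenvectors are discussed.

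Let $\mathcal U_F\subset\mathbb R^n$ be the spectral subspace of $A_F^T$ for the eigenvalues with nonnegative real part, which we call unstable. Put

$$
\nu_F=\dim\mathcal U_F,\qquad\mathcal N_F=\mathcal U_F\cap\ker B^T,\qquad\delta_F=\dim\mathcal N_F .
$$

## 2 Certificate

Fix $F$ and $Q\succ0$, and write $x+d=(F+K,P,X^+)$. The constraints of (1.2) are

$$
\operatorname{He}(A_FP+BKCQ)+B_1B_1^T\preceq0,\quad P\succeq0,\quad
\begin{bmatrix}X^+&C_FP+D_{12}KCQ\\ *&P\end{bmatrix}\succeq0.\tag{2.1}
$$

**Definition 2.1** *The QSD is consistent at $(F,Q)$ if (2.1) has a solution. It is strictly consistent if some solution satisfies all three inequalities strictly.*

**Definition 2.2** *A certificate for $G\in\mathbb R^{p\times n}$ is a symmetric matrix $Z$ such that*

$$
Z\succeq0,\quad Z\ne0,\quad A_F^TZ+ZA_F\succeq0,\quad B^TZG^T=0.\tag{2.2}
$$

The next two lemmas use standard duality arguments for Lyapunov inequalities, as in [1].

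**Lemma 2.3** *The QSD is strictly consistent at $(F,Q)$ if and only if $G=CQ$ has no certificate. If it has one and $B_1B_1^T\succ0$, the QSD is inconsistent.*

*Proof* By scaling $(K,P)$ and then taking $X^+$ large, strict consistency is equivalent to solvability of

$$
\operatorname{He}(A_FP+BKG)\prec0,\qquad P\succ0.\tag{2.3}
$$

By separation, (2.3) is unsolvable exactly when a nonzero pair $(Z,S)$ of positive semidefinite matrices is orthogonal to all pairs $(-\operatorname{He}(A_FP+BKG),P)$. This means $S=A_F^TZ+ZA_F$ and $B^TZG^T=0$, which is (2.2).

Given a certificate, pair it with the first inequality in (2.1). This gives $\langle S,P\rangle+\langle Z,B_1B_1^T\rangle\le0$, which is impossible if $B_1B_1^T\succ0$. □

**Lemma 2.4** *The range $\mathcal V$ of a certificate for $G$ is an $A_F^T$-invariant subspace of $\mathcal U_F$, and*

$$
\dim G\mathcal V\le\dim(\mathcal V\cap\ker B^T).\tag{2.4}
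$$

*Proof* Let $S=A_F^TZ+ZA_F$. If $Zy=0$, then $y^TSy=0$, so $Sy=0$ and $ZA_Fy=0$. Hence $\ker Z$ is $A_F$-invariant and $\mathcal V$ is $A_F^T$-invariant.

Take an orthonormal basis $V$ of $\mathcal V$, and write $Z=V\hat ZV^T$ and $A_F^TV=VH$. Then $\hat Z\succ0$ and $H\hat Z+\hat ZH^T\succeq0$. So the eigenvalues of $H$ have nonnegative real part, and $\mathcal V\subset\mathcal U_F$.

Finally, the range of $ZG^T$ lies in $\mathcal V\cap\ker B^T$ and has dimension $\operatorname{rank}(GZ)=\dim G\mathcal V$. □

## 3 Consistency Analysis

In this section we determine when the QSD is consistent for almost every $Q$.

**Assumption 3.1**

(A.1) $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$.

(A.2) $(A,B)$ is stabilizable and $(C,A)$ is detectable. That is, for unstable eigenvalues, $A^T$ has no eigenvector in $\ker B^T$ and $A$ has none in $\ker C$.

(A.3) $B_1B_1^T\succ0$.

The properties in (A.2) pass from $A$ to every $A_F$. In particular, each unstable eigenvalue of $A_F$ has geometric multiplicity at most $p$.

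Call a subset of $\mathbb R^{p\times n}$ *saturated* if it is invariant under left multiplication by nonsingular matrices. Such a multiplication does not change the certificates of $G$.

**Lemma 3.2** *Suppose $\operatorname{rank}C=p$. If $\mathcal G\subset\mathbb R^{p\times n}$ is nonempty, open and saturated, then $\{Q\succ0:CQ\in\mathcal G\}$ is nonempty and open.*

*Proof* Openness follows from continuity. Choose $G\in\mathcal G$ with $CG^T$ nonsingular, let the columns of $N$ span $\ker C$, and put $Q=G^TG+NN^T$. If $y^TQy=0$, then $y=C^Tw$ for some $w$ with $GC^Tw=0$, so $y=0$. Thus $Q\succ0$, and $CQ=(CG^T)G\in\mathcal G$. □

The following lemma is the main step. When eigenvalues are repeated, there may be infinitely many invariant subspaces to test in (2.4). We replace them by a single variety of small dimension.

**Lemma 3.3** *Suppose that $(A,B)$ is stabilizable, that each unstable eigenvalue of $A_F$ has geometric multiplicity at most $p$, and that $\delta_F<p$. Then the matrices $G$ having a certificate lie in a proper saturated algebraic subset of $\mathbb R^{p\times n}$.*

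*Proof* By stabilizability, $\mathcal N_F$ contains no eigenvector of $A_F^T$. Hence

$$
([s:t],[v])\longmapsto[sv-tA_F^Tv]
$$

is a morphism from $\mathbb P^1\times\mathbb P(\mathcal N_F)$ to the complex projective space $\mathbb P^{n-1}$. Its image is closed and has dimension at most $\delta_F\le p-1$. It is empty if $\delta_F=0$.

Let $\mathcal X$ be the union of this image and the projectivized unstable eigenspaces of $A_F^T$. Then $\dim\mathcal X\le p-1$, so the variety

$$
\{([y],G)\in\mathcal X\times\mathbb C^{p\times n}:Gy=0\}
$$

has dimension at most $(p-1)+(pn-p)<pn$. Its projection to $\mathbb C^{p\times n}$ is closed because $\mathcal X$ is projective. The real points of this projection form a proper saturated algebraic set $\mathcal E$.

Let $G$ have a certificate with range $\mathcal V$, and put $\mathcal J=\mathcal V\cap\ker B^T\subset\mathcal N_F$. We show that $G\in\mathcal E$.

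*Case 1: $\mathcal J=0$.* By (2.4), $G\mathcal V=0$. Since $\mathcal V$ contains an unstable eigenvector, $G\in\mathcal E$.

*Case 2: $\mathcal J\ne0$.* If $Gv=0$ for some nonzero $v\in\mathcal J$, take $(s,t)=(1,0)$. Otherwise, (2.4) shows that $G|_{\mathcal J}$ is a bijection onto $G\mathcal V$. Since $GA_F^T\mathcal J\subset G\mathcal V$, the map $(G|_{\mathcal J})^{-1}GA_F^T$ is an endomorphism of $\mathcal J$. Any eigenpair $(s,v)$ of it satisfies $G(sv-A_F^Tv)=0$. Again $G\in\mathcal E$. □

**Lemma 3.4** *Suppose that $A_F$ has no eigenvalue on the imaginary axis and that $\delta_F\ge p$. Then every $G$ in some nonempty open saturated set has a certificate $Z$ such that both $Z$ and $A_F^TZ+ZA_F$ have range $\mathcal U_F$.*

*Proof* Let $U$ be an orthonormal basis of $\mathcal U_F$, and write $A_F^TU=UH$ and $\hat B=U^TB$. Since $H$ is antistable, $HZ_0+Z_0H^T=I$ has a solution $Z_0\succ0$. Since $\delta_F\ge p$, there is $Y\in\mathbb R^{\nu_F\times p}$ of rank $p$ with $\hat B^TY=0$. Put $R_0=Z_0^{-1}Y$, so that $Y^TR_0\succ0$.

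For $G$ near $(UR_0)^T$, define

$$
R=U^TG^T,\qquad T=I+(R_0-R)(Y^TR)^{-1}Y^T,\qquad\hat Z=T^TZ_0T .
$$

Then $T\hat B=\hat B$ and $TR=R_0$, whence $\hat B^T\hat ZR=\hat B^TY=0$. Since $T$ is near $I$, we have $\hat Z\succ0$ and $H\hat Z+\hat ZH^T\succ0$. Thus $Z=U\hat ZU^T$ has the required properties. Take all nonsingular left multiples of this neighborhood. □

**Theorem 3.5** *Let Assumption 3.1 hold, and let $F$ be any gain.*

*(a) If $\delta_F<p$, the QSD is strictly consistent at $(F,Q)$ for all $Q\succ0$ outside a proper algebraic set.*

*(b) If $\delta_F\ge p$ and $A_F$ has no eigenvalue on the imaginary axis, the QSD is inconsistent for a nonempty open set of $Q\succ0$.*

*(c) Whatever the value of $\delta_F$, the QSD is strictly consistent for a nonempty open set of $Q\succ0$.*

*Proof* (a) Let $\mathcal E$ be the set from Lemma 3.3. The set $\{Q:CQ\in\mathcal E\}$ is algebraic. It is proper by Lemma 3.2 applied to the complement of $\mathcal E$. Now use Lemma 2.3.

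(b) Combine Lemmas 3.4, 3.2 and 2.3.

(c) Each unstable eigenspace of $A_F^T$ has dimension at most $p$, and $B^T$ is injective on it. For generic $K\in\mathbb R^{m\times p}$, the map $K^TB^T$ is therefore injective on all these eigenspaces, so $(A_F,BK)$ is stabilizable. Choose $J$ and $P\succ0$ with $\operatorname{He}((A_F+BKJ)P)\prec0$. The set of $G$ for which (2.3) is solvable is open, is saturated and contains $JP$. Apply Lemma 3.2. □

**Corollary 3.6** *Let (A.3) hold.*

*(a) Fix $F$. For almost every $(A,B,C)$, the QSD is consistent at $(F,Q)$ for almost every $Q\succ0$ if and only if $m+p>\nu_F$.*

*(b) Under (A.1) and (A.2), Kimura's inequality $m+p>n$ implies strict consistency for every $F$ and almost every $Q\succ0$. For almost every plant with $mp>n$, the inequality is also necessary.*

*Proof* (a) The map $(A,B,C)\mapsto(A_F,B,C)$ preserves measure. So, almost everywhere, (A.1) and (A.2) hold, $A_F$ has no eigenvalue on the imaginary axis, and $\delta_F=\max\{\nu_F-m,0\}$. Apply Theorem 3.5.

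(b) We always have $\delta_F\le n-m$, which gives sufficiency. If $mp>n$, then by [13] almost every plant has a gain making $A_F$ antistable. For that gain $\delta_F=n-m$, and Theorem 3.5(b) gives necessity. □

Under Kimura's inequality, random step sizes preserve consistency along the whole iteration.

**Corollary 3.7** *Let the plant be controllable and observable, let (A.1) hold, and let $m+p>n$. Consider $x_{k+1}=x_k+t_kd_k$, where $d_k$ is feasible for (1.2) and $t_k\in\{2^{-j}\xi_k:j\ge0\}$. Here $\xi_k$ is uniform on $(1/2,1)$ and independent of $(x_k,d_k)$. For every $F_0$ and almost every $Q_0\succ0$, with probability one all subproblems are strictly consistent.*

*Proof* Let $\mathcal Z$ be the set of $(F,Q)$ for which $\ker CQ$ contains either an eigenvector of $A_F^T$ or a vector $sv-tA_F^Tv$ with $0\ne v\in\ker B^T$ and $(s,t)\ne0$. This set is algebraic. Indeed, the first condition is a rank condition on an observability matrix, and the second is a projection along a projective variety.

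Repeat the proofs of Lemma 3.3 and Theorem 3.5(a) with $\mathbb R^n$ in place of $\mathcal U_F$, using controllability, observability and $n-m<p$. They show that no certificate exists outside $\mathcal Z$, and that $(F_0,Q_0)\notin\mathcal Z$ for almost every $Q_0$.

A line through a point outside $\mathcal Z$ meets $\mathcal Z$ in finitely many points. So, by induction, almost surely no iterate lies in $\mathcal Z$. Also $Q_{k+1}=(1-t_k)Q_k+t_kP\succ0$. □

The other test problem of [14], numbered (5.1) there, is

$$
\min\{\operatorname{Tr}(LB_1B_1^T):A_F^TL+LA_F+C_F^TC_F=0,\ A_F^TV+VA_F\prec0,\ V\succ0\}.\tag{3.1}
$$

With $x+d=(F+K,L^+,P)$, its linearized closed inequalities are

$$
\operatorname{He}(A_F^TP+C^TK^TB^TV)\preceq0,\qquad P\succeq0.\tag{3.2}
$$

Theorem 3.5 for the plant $(A^T,C^T,B^T)$ describes their strict solvability. They always admit $(K,P)=(0,0)$, so below the threshold the failure takes a different form.

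**Corollary 3.8** *Let (A.1) and (A.3) hold, let $m+p\le n$, let $A_F$ be antistable and let $C_F\ne0$. For a nonempty open set of $V\succ0$, the QSD of (3.1) has exactly one feasible step. It keeps $F$ and sends $V$ to zero. The new point satisfies the closed constraints and has a negative objective value.*

*Proof* Apply Lemmas 3.4 and 3.2 to the transposed plant. For a nonempty open set of $V$, they give $Z\succ0$ with $S=A_FZ+ZA_F^T\succ0$ and $CZVB=0$.

The inner product of $Z$ with the first matrix in (3.2) is nonpositive and equals $\langle S,P\rangle\ge0$. Hence $P=0$ and $\operatorname{He}(VBKC)=0$. Multiplying on the left by $B^TVZ$ gives $(B^TVZVB)KC=0$, so $K=0$.

The linearized equality now reads $A_F^TL^++L^+A_F=-C_F^TC_F$. Its unique solution is negative semidefinite and nonzero. □

## 4 Probability Analysis

Theorem 3.5(b) does not say how likely inconsistency is. In this section we estimate its probability. For an antistable $H$, define

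$$
\kappa(H)=2\|H\|\,\|Z_0\|\ge1,\qquad\text{where }HZ_0+Z_0H^T=I .
$$

This number is unchanged when $H$ is multiplied by a positive scalar.

We use two known results. The first is the Kalman–Yakubovich–Popov lemma [10, Theorem 1] in its positive real form.

**Lemma 4.1** *Let $H,G,Y$ be real, with $H$ antistable and $(H^T,G^T)$ controllable. If $\operatorname{He}(G(i\omega I+H)^{-1}Y)\succeq0$ for all real $\omega$, there is $Z\succeq0$ with $HZ+ZH^T\succeq0$ and $ZG^T=Y$.*

**Lemma 4.2** *Let $N\in\mathbb R^{r\times k}$ have independent standard normal entries, and put $E=NN^T/k-I$. There is an absolute constant $c_1$ such that, for fixed $U_1,U_2\in\mathbb C^{r\times p}$ and $q\ge1$ with $p+q\le k$,*

$$
\big(\mathbb E\|U_1^TEU_2\|^q\big)^{1/q}\le c_1\|U_1\|\,\|U_2\|\sqrt{(p+q)/k}.
$$

To obtain this, compress $E$ to the real span of the real and imaginary parts of the columns, which has dimension at most $4p$. Then integrate the sample covariance tail bound in [12, Theorem 4.6.1].

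**Lemma 4.3** *For each $\varepsilon>0$ there is $\kappa_\varepsilon$ with the following property. Let $A$ have independent standard normal entries. With probability tending to one as $n\to\infty$, there is $V\in\mathbb R^{n\times r}$ with orthonormal columns such that $r\ge(1-\varepsilon)n/2$, $A^TV=VH$, $H$ is antistable and $\kappa(H)\le\kappa_\varepsilon$.*

*Proof* Replace $A$ by $A/\sqrt n$. All events below have probability tending to one. We have $\|A\|\le3$. By the circular law [11], the empirical eigenvalue distribution tends to the uniform law on the unit disc. So, for a small $\tau=\tau(\varepsilon)>0$, the number $r$ of eigenvalues with $\operatorname{Re}\lambda\ge\tau$ and $|\operatorname{Im}\lambda|\ge\tau$ is at least $(1-\varepsilon)n/2$.

Take a real Schur form of $A^T$ with these eigenvalues first, and let $H$ be its leading $r\times r$ block. The Jacobian of the real Schur decomposition depends only on the diagonal blocks [6]. Hence, with sign choices made at random, the entries above the diagonal blocks are independent $N(0,1/n)$ variables conditionally on those blocks.

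Each diagonal block of $H$ has the form

$$
D=\begin{bmatrix}a&b\\-c&a\end{bmatrix},\qquad a\ge\tau,\quad bc\ge\tau^2,\quad|b|,|c|\le3 .
$$

The matrix $Z_D=\operatorname{diag}(|b|,|c|)$ satisfies $(\tau^2/3)I\preceq Z_D\preceq3I$ and $DZ_D+Z_DD^T=2aZ_D$.

Put $\theta=(\tau^3/54)^2$. Divide the diagonal blocks into $\ell\le2/\theta$ consecutive groups, each of order at most $\theta n$. Let $H_j$ be the principal submatrix of group $j$, and let $Z_j$ be the direct sum of its matrices $Z_D$.

The part of $H_j$ above its diagonal blocks is a Gaussian matrix with some entries deleted. Its expected norm is at most $2\sqrt\theta$ by Jensen's inequality, so its norm is at most $3\sqrt\theta$ by Gaussian concentration. Therefore

$$
H_jZ_j+Z_jH_j^T\succeq(2\tau^3/3-18\sqrt\theta)I=(\tau^3/3)I .
$$

It follows that $\|e^{-tH_j}\|\le a_1e^{-a_2t}$ for $t\ge0$, with $a_1,a_2>0$ depending only on $\tau$.

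The matrix $H-\operatorname{diag}(H_j)$ is strictly block upper triangular and has norm at most $6$. The iterated variation of constants formula thus ends after $\ell$ terms and gives

$$
\|e^{-tH}\|\le a_1e^{-a_2t}\sum_{j<\ell}\frac{(6a_1t)^j}{j!}.
$$

This bounds $Z_0=\int_0^\infty e^{-tH}e^{-tH^T}dt$ in terms of $\tau$ alone. □

The next theorem complements the condition $\delta_F<p$. Once the excess of unstable modes over inputs is a large enough multiple of $p$, a matrix $Q$ chosen independently of $B$ is likely to fail.

**Theorem 4.4** *There is an absolute constant $c_0$ with the following property. Fix $A$, $C$, $Q\succ0$ and $B_1$ with $B_1B_1^T\succ0$. Suppose $A^TV=VH$, where $V\in\mathbb R^{n\times r}$ has orthonormal columns and $H$ is antistable, and put $\kappa=\kappa(H)$. Let $B$ have independent standard normal entries. If*

$$
r-m\ge c_0\kappa^{10}p,
$$

*then the QSD is inconsistent at $(0,Q)$ with probability at least $1-\exp\big(-(r-m)/(c_0\kappa^{10})\big)$.*

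*Proof* Scale so that $\|H\|=1$. Let the rows of $G$ be an orthonormal basis of the row space of $CQV$, so $G$ has at most $p$ rows. Put $\mathcal N=\ker(B^TV)$. It suffices to find $\hat Z\ne0$ with

$$
\hat Z\succeq0,\qquad H\hat Z+\hat ZH^T\succeq0,\qquad\operatorname{range}(\hat ZG^T)\subset\mathcal N,\tag{4.1}
$$

because $V\hat ZV^T$ is then a certificate for $CQ$.

If $H$ has an eigenvector $v$ with $CQVv=0$, take $\hat Z=\operatorname{Re}(vv^*)$. We may therefore assume that $(H^T,G^T)$ is controllable.

The subspace $\mathcal N$ is uniformly distributed among subspaces of dimension $k=r-m$. We may thus realize it as the range of the matrix $N$ in Lemma 4.2. Then $\operatorname{range}(I+E)=\mathcal N$.

*Resolvent bounds.* The equation $HZ_0+Z_0H^T=I$ gives $\frac12I\preceq Z_0\preceq\frac\kappa2I$. For $R=R(\omega)=(i\omega I+H)^{-1}$, it also gives

$$
RZ_0+Z_0R^*=RR^*\succeq\frac{I}{2(1+\omega^2)}.\tag{4.2}
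$$

The equality in (4.2) implies $\|R\|\le\kappa$. Moreover,

$$
(1+i\omega)R=I+(I-H)R,\tag{4.3}
$$

so $\|R\|\le3\kappa/\sqrt{1+\omega^2}$. Define

$$
\Psi(\omega)=(1+i\omega)(I-H)R=(I-H)+(I-H)^2R .
$$

Then $\|\Psi(\omega)\|\le6\kappa$ and $\|\Psi'(\omega)\|\le36\kappa^2/(1+\omega^2)$.

*The random error.* Put $Y_0=Z_0G^T$, so that $\|Y_0\|\le\kappa/2$, and let

$$
\zeta=\|GEY_0\|+\sup_{\omega}\|G\Psi(\omega)EY_0\| .
$$

The supremum is at most $\|G\Psi(0)EY_0\|+\int_{\mathbb R}\|G\Psi'(\omega)EY_0\|\,d\omega$. Take $q=k/(c_0\kappa^{10})\ge p$. For $c_0\ge2$, Lemma 4.2 and Minkowski's inequality give, with an absolute constant $c_2$,

$$
(\mathbb E\zeta^q)^{1/q}\le c_2\kappa^3\sqrt{2q/k}=c_2\sqrt{2/c_0}\;\kappa^{-2}.
$$

Choose $c_0$ so that the right side is at most $1/(100e\kappa^2)$. By Markov's inequality, $\zeta\le1/(100\kappa^2)$ with probability at least $1-e^{-q}$. We work on this event.

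*The certificate.* Since $GY_0\succeq\frac12I$, the matrix $T=(I+(GY_0)^{-1}GEY_0)^{-1}$ exists, with $\|T\|\le2$ and $\|T-I\|\le4\zeta$. Put

$$
Y=(I+E)Y_0T,\qquad\Delta=Y-Y_0=Y_0(T-I)+EY_0T .
$$

The range of $Y$ lies in $\mathcal N$. Also $GY=GY_0$, so $G\Delta=0$. By (4.3),

$$
(1+i\omega)^2GR\Delta=G\Psi\Delta,\qquad\|G\Psi\Delta\|\le12\kappa^2\zeta+2\zeta\le0.14 .
$$

Together with (4.2), this yields

$$
\operatorname{He}(GRY)=GRR^*G^T+\operatorname{He}(GR\Delta)\succeq\frac{0.5-0.28}{1+\omega^2}\,I\succ0 .
$$

Lemma 4.1 gives $\hat Z$ satisfying (4.1) with $\hat ZG^T=Y$. It is nonzero because $GY\succ0$. □

**Theorem 4.5** *Let $A,B,C$ have independent standard normal entries, let $B_1B_1^T\succ0$, and consider the QSD at $(F,Q)=(0,I)$. For each $\varepsilon>0$ there is $c>0$ such that the following statements hold with probability tending to one as $n\to\infty$.*

*(a) If $m+p\ge(\frac12+\varepsilon)n$, the QSD is strictly consistent.*

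*(b) If $\max\{m,p\}\le(\frac12-\varepsilon)n$ and $\min\{m,p\}\le cn$, the QSD is inconsistent.*

*Proof* (a) Almost surely, $A$ has simple eigenvalues, $(A,B)$ is controllable and $\delta_0=\max\{\nu_0-m,0\}$. By the circular law, $\nu_0/n\to1/2$ in probability, so $\delta_0<p$ with probability tending to one. Conditionally on such $A$ and $B$, the matrix $G=C$ almost surely avoids the algebraic set of Lemma 3.3. Apply Lemma 2.3.

(b) The equation $B^TZC^T=0$ is symmetric in $B$ and $C^T$, so we may assume $p\le m$. Take $V$ from Lemma 4.3. Then $r-m\ge\varepsilon n/2$. Put $c=\varepsilon/(2c_0\kappa_\varepsilon^{10})$ and apply Theorem 4.4 conditionally on $A$ and $C$. □

For example, take $m=p=\lfloor\sqrt n\rfloor+1$. Problem (1.1) is almost surely feasible by [13], yet its linearization at $(0,I)$ is inconsistent with probability tending to one.

## 5 Examples

**Example 5.1** Let

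$$
A=\begin{bmatrix}2&-2\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}-1&2\end{bmatrix},\quad B_1=I,\quad C_F=\begin{bmatrix}I\\FC\end{bmatrix}.
$$

Here $\operatorname{tr}A_F=2+F$ and $\det A_F=2$, so every $F<-2$ stabilizes the plant.

Start from $F_0=1$ and identity matrices, as in [14, (5.3)]. Then $A_{F_0}=\operatorname{diag}(1,2)$ and $m+p=\nu_{F_0}=2$. The matrix $Z=\operatorname{diag}(2,1)$ satisfies $A_{F_0}Z+ZA_{F_0}=4I$ and $B^TZC^T=0$. Hence the first QSD of (1.1) is inconsistent.

For (3.1), the proof of Corollary 3.8 applies with the same $Z$. The only feasible step leads to $F=1$ and $V=0$, with zero constraint violation and objective value $-9/4$.

The objective of (3.1) is nonnegative at every stabilizing gain, yet Table 1 of [14] reports several negative values with tiny violations. This example shows one way to obtain such values in exact arithmetic. We do not claim that it explains those particular runs.

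**Example 5.2** The qualifications in Theorem 3.5 are needed.

- *The exceptional set in (a) may be nonempty.* Suppose $A_F^Tv=\lambda v$, with $\lambda\ge0$ and $v$ a real vector outside $\operatorname{range}C^T$. Some $Q\succ0$ satisfies $CQv=0$, and then $vv^T$ is a certificate.
- *Detectability cannot simply be dropped.* If $A_F=B=I$ and $p<n$, then $\delta_F=0$. But for every $Q$, a nonzero $v\in\ker CQ$ gives the certificate $vv^T$.
- *Part (b) can fail with imaginary poles.* Let $n=2$, $m=p=1$, and let $A_F\ne0$ be skew-symmetric. Then $\delta_F=p$. The matrix $A_F^TZ+ZA_F$ has trace zero, so every certificate is a multiple of $I$. One exists only when $CQB=0$.

## 6 Conclusion

Under Assumption 3.1, and in the absence of imaginary poles, the QSD of (1.1) is consistent for almost every Lyapunov matrix exactly when $\delta_F<p$. For almost every plant, this is Kimura's inequality with the number of unstable poles in place of the order. For Gaussian plants at $(0,I)$ with $\min\{m,p\}=o(n)$, the same count gives a sharp threshold. Below the threshold, the proof of Theorem 3.5(c) constructs a Lyapunov matrix, adapted to $B$, that restores consistency.

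Two matters are not settled here. We have not determined the Gaussian threshold when both $m$ and $p$ are proportional to $n$. Also, consistency gives no uniform bound on the search directions, so the small step test of [14] may still call the recovery algorithm.
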